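# How Sharing a Step Size Affects the Performance of Competitive CoEAs on Bilinear Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heavy-tailed mutation lets an evolutionary algorithm on the integers reach an optimum at an unknown distance $d$ in polylogarithmic time. We ask whether it does the same for the $(1,\lambda)$ co-evolutionary algorithm (CoEA) on BILINEAR over $\mathbb Z\times\mathbb Z$. Throughout, the distribution of the mutation offsets is fixed and does not depend on the parents or on $d$.

If the two populations mutate independently, the answer is no. For every mutation operator, and every fitness measure in a class containing the average, the worst interaction and all quantiles, a random start within distance $d$ needs $\Omega(d^2)$ generations in expectation. For unbiased operators that sometimes leave the parent unchanged and have a regularly varying tail of index below 2, the probability of *ever* finding the optimum tends to zero as $d$ grows.

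If the populations share one random number per generation, the answer changes. With three offspring each, a common heavy-tailed step size and the worst interaction as fitness, the expected runtime is $O(\log^{2+\varepsilon}d)$. The same operator applied independently fails with probability $1-o(1)$. With the average as fitness, no form of sharing beats exhaustive search.

## KEYWORDS

Runtime analysis, competitive coevolution, heavy-tailed mutation, maximin optimisation

## 1 INTRODUCTION

A competitive co-evolutionary algorithm (CoEA) evaluates each solution against a population of opponents and aggregates the payoffs into a fitness value. Mutation therefore has two roles: it proposes candidates for one population, and it sets the tests for the other. Advice on mutation that is sound for a single population need not carry over.

Runtime analyses of CoEAs often use the intransitive BILINEAR problem. Lehre [12] analysed a population-based algorithm on it, and Hevia Fajardo, Lehre and Lin [10] analysed a local search. Hevia Fajardo and Lehre [9] studied archives and diversity mechanisms.

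Our starting point is the study of the $(1,\lambda)$ CoEA on the integers by Hevia Fajardo and Lehre [8]. They report that averaging the payoffs is inefficient under geometric mutation. With the worst payoff as fitness and the deterministic offsets $-r,\dots,r$, they bound the expected number of generations by $O(d^2/r)$, where $d>r$ is the initial distance to the optimum. They leave open whether this is tight.

The usual remedy for an unknown distance is to draw step sizes from a heavy-tailed distribution. Dietzfelbinger et al. [3] showed that the best distribution for greedy search on $\{0,\dots,d\}$ takes $\Theta(\log^2 d)$ steps. Harder et al. [7] obtained polylogarithmic runtimes on unbounded integer spaces. Following the success of power laws on bit strings [5], Doerr, Krejca and Rudolph [4] recommend them for unknown integer problems. Heavy tails can hurt on some monotone functions [13], but we know of no analysis of their effect on the $(1,\lambda)$ CoEA.

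We ask whether *any* fixed mutation operator removes the quadratic dependence on $d$. The answer turns on a choice that does not arise with one population, namely whether the two populations draw their mutations independently.

In Section 3 we show that a generation acts injectively on the search space, except where both populations surround their optimal values at the same time. In Section 4 we show that averaging removes even this exception, so it never beats exhaustive search.

In Section 5 we consider independent mutations. Every operator needs $\Omega(d^2)$ expected generations from a random start within distance $d$. In particular, the bound in [8] is tight for constant $r$. Under mild conditions, regularly varying tails of index $\theta<2$ do worse: the optimum is ever found with probability only $d^{\theta-2+o(1)}$ or less.

In Section 6 both populations use the offsets $-S,0,S$ with the same random $S$, and the fitness is the worst interaction. A power law of index $\theta\in(0,2)$ now gives a runtime of order $d^\theta$ in probability. A heavier tail gives expected runtime $O(\log^{2+\varepsilon}d)$, close to the single-population bound in [7].

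Our counting argument is a discrete relative of the volume analysis of learning in zero-sum games [2]. We also use Nash's method for return probabilities [14], a perturbation argument in the style of Khas'minskii [11], and truncated means as in Erickson [6]. No proof relies on a result of [8].

## 2 PRELIMINARIES

### 2.1 The $(1,\lambda)$ CoEA

An *aggregator* is a function $A:\mathbb R^\lambda\to\mathbb R$ satisfying
$$\min_i w_i\le A(w)\le\max_i w_i,\qquad A(cw+b\mathbf 1)=cA(w)+b\quad(c>0,\ b\in\mathbb R).$$
The mean and the minimum give the fitness measures $f^{\rm avg}$ and $f^{\rm wrs}$ of [8]. Quantiles and weighted averages of order statistics are also aggregators.

A *mutation scheme* is a probability distribution of offsets $(U,V)\in\mathbb Z^\lambda\times\mathbb Z^\lambda$.

**Algorithm 1: $(1,\lambda)$ CoEA.** Given a payoff function $g$ and a start $z_1=(x_1,y_1)$, for $t=1,2,\dots$:

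1. Draw $(U,V)$ from the mutation scheme, independently of the past.
2. Set $P_t(i)=x_t+U(i)$ and $Q_t(i)=y_t+V(i)$ for $i=1,\dots,\lambda$.
3. Let $x_{t+1}$ be an offspring $P_t(i)$ maximising $A\big((g(P_t(i),Q_t(j)))_j\big)$.
4. Let $y_{t+1}$ be an offspring $Q_t(j)$ maximising $A\big((-g(P_t(i),Q_t(j)))_i\big)$.

Ties are broken uniformly at random. We implement this by drawing, in each generation, a uniformly random priority order on the indices of each population.

### 2.2 Bilinear

The payoff function is
$$\mathrm{BILINEAR}_{\alpha,\beta}(x,y)=xy-\alpha x-\beta y=(x-\beta)(y-\alpha)-\alpha\beta,$$
with $\alpha,\beta\in\mathbb Z$ and optimum $(\beta,\alpha)$. The algorithm commutes with translations and ignores additive constants, so we take $g(x,y)=xy$. The runtime is
$$T=\min\{t\mid (0,0)\in P_t\times Q_t\}.$$
Each generation costs $\lambda^2$ evaluations.

The rotation $(x,y)\mapsto(y,-x)$, with $(U,V)\mapsto(V,-U)$, exchanges the players and maps runs to runs. We use this symmetry repeatedly.

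### 2.3 Notation

Let $u^-$ and $u^+$ be the smallest and largest entries of $U$, and let $\rho_U=\max_i|U(i)|$. Define $v^-,v^+,\rho_V$ likewise. A scheme is *independent* if $U$ and $V$ are independent. Offsets within one population may depend on each other arbitrarily.

We write $\Pr_z$ and $\mathrm E_z$ for a run started at $z$. Let $D_d=\{(x,y):|x|+|y|\le d\}$, so that $|D_d|=2d^2+2d+1$. For $D\subseteq\mathbb Z^2$ put
$$N_D(t)=\sum_{z\in D}\Pr\nolimits_z[T\le t].$$
A *random start* is uniform on $D_d$. It is solved within $t$ generations with probability $N_{D_d}(t)/|D_d|$.

We use two families of step size distributions on $\{0,1,2,\dots\}$, with parameters $\theta,\varepsilon>0$:
$$\mu_\theta(s)\propto(s+1)^{-1-\theta},\qquad \mu^{\log}_\varepsilon(s)\propto\frac1{(s+2)\ln^{1+\varepsilon}(s+2)}.$$
Constants, including those in asymptotic notation, may depend on the scheme and on $\lambda$ unless stated otherwise.

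## 3 ANALYSIS OF A SINGLE GENERATION

Let $\omega$ consist of $U$, $V$ and the two priority orders. Given $\omega$, a generation is a deterministic map $\Phi_\omega:\mathbb Z^2\to\mathbb Z^2$. Both populations surround their optimal values exactly when the parents lie in the rectangle
$$B_\omega=\{(x,y)\mid x+u^-\le0\le x+u^+,\ \ y+v^-\le0\le y+v^+\}.$$

**Lemma 3.1.** *The following hold for every aggregator.*

1. *If all of $Q_t$ is positive, then $x_{t+1}=x_t+u^+$. If all of $Q_t$ is negative, then $x_{t+1}=x_t+u^-$.*
2. *If all of $P_t$ is positive, then $y_{t+1}=y_t+v^-$, and $x_{t+1}-x_t$ depends only on $y_t$ and $\omega$.*
3. *If $V=0$, then $\Phi_\omega$ shifts each row of $\mathbb Z^2$. The shift is $u^+$ for $y>0$, is $u^-$ for $y<0$, and is the offset of highest priority for $y=0$.*

PROOF. An offspring $\xi\ge0$ has fitness $\xi A(Q_t)$, and an offspring $\xi<0$ has fitness $|\xi|A(-Q_t)$. If $Q_t$ is positive, then $A(Q_t)>0>A(-Q_t)$, so fitness is strictly increasing in $\xi$. The negative case is analogous, which gives (1).

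The first part of (2) follows by rotation. If $P_t$ is positive, the selected offset is $u^+$, $u^-$ or the one of highest priority, according to the sign of $A(Q_t)$. This sign does not depend on $x_t$.

If $V=0$, the fitness of $\xi$ is $\xi y_t$, which gives (3). □

**Lemma 3.2.** *For every aggregator and every $\omega$, the map $\Phi_\omega$ is injective on $\mathbb Z^2\setminus B_\omega$.*

PROOF. The complement of $B_\omega$ is the union of four half-planes: the right one $\{x+u^->0\}$, the upper one $\{y+v^->0\}$, the left one $\{x+u^+<0\}$ and the lower one $\{y+v^+<0\}$.

On the right half-plane, Lemma 3.1(2) lets us recover first $y$ and then $x$ from the image. By rotation, $\Phi_\omega$ is injective on each half-plane.

Suppose $z,\tilde z\notin B_\omega$ have the same image $(x',y')$. It suffices to show that they share a half-plane. By rotation, assume $z$ lies in the right one, so that $x'>0$ and $y'=y+v^-$. Assume that $\tilde z$ does not, so that $\tilde x+u^-\le0$.

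The point $\tilde z$ is not in the left half-plane, since that would give $x'<0$. It is not in the lower one, since that would give $x'=\tilde x+u^-\le0$. Hence it is in the upper one, and $y'>0$. Then $y+v^->0$, so $z$ is also in the upper half-plane. □

**Lemma 3.3.** *Fix $\omega_1,\dots,\omega_t$. The number of starts with $T\le t$ is at most*
$$\sum_{s=1}^t|B_{\omega_s}|\le\sum_{s=1}^t(2\rho_{U_s}+1)(2\rho_{V_s}+1).$$

PROOF. If $T\le t$, there is a first $s\le t$ with $z_s\in B_{\omega_s}$. By Lemma 3.2, the map $z_1\mapsto z_s$ is injective on the starts that have this value of $s$. □

## 4 AVERAGING INTERACTIONS NEVER BEATS EXHAUSTIVE SEARCH

**THEOREM 4.1.** *Consider Algorithm 1 with $f^{\rm avg}$ and any mutation scheme, independent or not. Then $N_{\mathbb Z^2}(t)\le\lambda^2t$. A random start needs at least $|D_d|/2>d^2$ evaluations in expectation.*

Since $\lambda^2t$ is the number of evaluated pairs, this is the bound for a search that ignores all payoffs.

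PROOF. We show that $\Phi_\omega$ is injective on all of $\mathbb Z^2$. Let $\bar u,\bar v$ be the mean offsets, and put $a=x+\bar u$ and $b=y+\bar v$. The selected offsets $u$ and $v$ maximise $ub$ and minimise $av$, respectively. For a second point with corresponding values $\tilde a,\tilde b,\tilde u,\tilde v$, this gives
$$(u-\tilde u)b+(\tilde u-u)\tilde b\ge0,\qquad(a-\tilde a)(v-\tilde v)\le0.$$
Both summands in the first inequality are nonnegative.

If the images coincide, then $a-\tilde a=\tilde u-u$ and $b-\tilde b=\tilde v-v$. Both left-hand sides then equal $-(u-\tilde u)(v-\tilde v)$, so both vanish. Thus $u$ and $\tilde u$ are tied at both points, and the priority order forces $u=\tilde u$. In the same way $v=\tilde v$, so the points are equal.

Given all the $\omega_s$, each map $z_1\mapsto z_s$ is therefore injective. At most $\lambda^2$ values of $z_s$ produce the optimum in generation $s$, which proves the first claim. Integrating $\Pr[\lambda^2T>w]\ge1-w/|D_d|$ over $w$ proves the second. □

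## 5 INDEPENDENT MUTATIONS ARE INEFFICIENT

### 5.1 All Operators Need Quadratic Expected Time

**THEOREM 5.1.** *Consider Algorithm 1 with any aggregator and any independent scheme.*

1. *We have $N_{\mathbb Z^2}(t)\le(2\mathrm E\rho_U+1)(2\mathrm E\rho_V+1)\,t$.*
2. *There is $c>0$ such that, for all large $d$, at least a third of the starts $z\in D_d$ have $\mathrm E_z[T]\ge cd^2$.*

If the mean radii are finite, the rectangles $B_\omega$ are too small to help. If one is infinite, a population selects huge jumps that take too long to undo.

PROOF. Part (1) follows from Lemma 3.3 and independence.

Suppose the coefficient $K$ of $t$ in (1) is finite, and take $t=\lfloor|D_d|/(4K)\rfloor$. At least half of the starts in $D_d$ have $\Pr_z[T\le t]\le1/2$, and hence $\mathrm E_z[T]\ge t/2$. This proves (2) in this case.

Otherwise, by rotation, assume that $\rho=\rho_U$ has infinite mean. Put $m(R)=\mathrm E\min\{\rho,R\}$ and $\varphi(R)=R/m(R)$, with $\varphi(0)=0$. Since $m$ is concave and nondecreasing, $\varphi$ is nondecreasing and subadditive.

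We claim that $\mathrm E\varphi(\rho)=\infty$. The variables $\min\{\rho,R\}/m(R)$ have mean one and are bounded by $\varphi(\rho)$. They tend to zero as $R\to\infty$, because $m(R)\to\infty$. A finite value of $\mathrm E\varphi(\rho)$ would contradict dominated convergence.

Consequently $\mathrm E\varphi(|u^+|)$ or $\mathrm E\varphi(|u^-|)$ is infinite. We treat the first case. The second is the same with negative $y$.

Choose $y_0$ with $\Pr[y_0+v^->0]>0$, and start at any $(x,y)$ with $y\ge y_0$. On the event $y+v^->0$, which is independent of $U$, the first generation misses the optimum and $x_2=x+u^+$.

To reach the optimum, the later radii must sum to at least $R=|x_2|$. Wald's identity, applied to the radii truncated at $R$, shows that this takes at least $\varphi(R)$ generations in expectation. Therefore
$$\mathrm E_z[T]\ge\Pr[y+v^->0]\cdot\mathrm E\varphi(|x+u^+|)=\infty,$$
using $\varphi(|x+u^+|)\ge\varphi(|u^+|)-\varphi(|x|)$. These starts form a fraction $1/2-o(1)$ of $D_d$. □

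For the offsets $-r,\dots,r$ used in [8], part (1) reads $N_{\mathbb Z^2}(t)\le\lambda^2t$. As in Theorem 4.1, a random start needs more than $d^2$ evaluations in expectation, whatever the radius. Part (1) also covers geometric mutation.

### 5.2 Heavy-Tailed Operators Rarely Find the Optimum

An infinite expectation might be caused by a few bad runs. We now rule this out for the usual heavy-tailed operators. Recall that a positive function $h$ is *slowly varying* if $h(cs)/h(s)\to1$ as $s\to\infty$, for each $c>0$.

**Definition 5.2.** An independent scheme has *tail index* $\theta\ge0$ if $U$ and $V$ have the same distribution and, with $\rho=\rho_U$:

- $u^+$ and $-u^-$ have the same distribution;
- $c_0:=\Pr[U=0]>0$;
- $\Pr[\rho=s]=s^{-1-\theta}h(s)$ for large $s$, where $h$ is slowly varying;
- $\Pr[|U(i)|=s]=O(\Pr[\rho=s])$ for each $i$.

One example gives every offspring an independent uniform sign and an independent step from $\mu_\theta$. Another is $U=(-S,0,S)$ and $V=(-S',0,S')$ with independent $S,S'\sim\mu_\theta$. Replacing $\mu_\theta$ by $\mu_\varepsilon^{\log}$ gives tail index $0$ in both examples.

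**THEOREM 5.3.** *Consider Algorithm 1 with any aggregator and an independent scheme of tail index $\theta\in[0,2)$. For every $\gamma\in(\theta,2)$ there is $C$ such that, for all finite $D\subseteq\mathbb Z^2$ and all $t$,*
$$N_D(t)\le C\min\{t,|D|^{\gamma/2}\}.$$
*In particular, a random start has $\Pr[T<\infty]=O(d^{\gamma-2})$. Moreover, $\Pr_z[T<\infty]\to0$ as $|z|\to\infty$.*

The bound $Ct$ shows that restarting from the same point does not beat $d^2$ either.

The idea is to place one unit of mass on each start in $D$. Injective steps spread this mass, and only steps from $B_\omega$ can pile it up. Under independence these steps are too rare to matter far from the optimum.

Write $p(s)=\Pr[\rho\ge s]$ for real $s\ge0$. We use the following standard facts [1, Sections 1.2, 1.3 and 1.5].

- $h(s)=s^{o(1)}$ and $p(s)=s^{-\theta+o(1)}$.
- $h(s)/h(n)\to1$ uniformly for $s\in[n/2,2n]$.
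- If $\theta=0$, then $p$ is slowly varying, $h(n)=o(p(n))$, and $\sum_{j=0}^np(j)^a\sim np(n)^a$ for fixed $a>0$.

Set $B^*_\omega=\emptyset$ if $U=0$ or $V=0$, and $B^*_\omega=B_\omega$ otherwise. By Lemmas 3.1(3) and 3.2, $\Phi_\omega$ is injective outside $B^*_\omega$. Let $\Psi_\omega$ be the inverse of this restriction, and define
$$Jf(z)=\mathrm E f(\Psi_\omega z),$$
with the convention that $f(\Psi_\omega z)=0$ where $\Psi_\omega$ is undefined.

Thus $J$ is the kernel of a Markov chain that runs backwards and stops when it has no predecessor. Its row and column sums are at most one. Its adjoint is $J^*f(z)=\mathrm E[f(\Phi_\omega z);\,z\notin B^*_\omega]$.

Given $V=0$, the shift $\sigma$ of any fixed row satisfies
$$\Pr[|\sigma|=s\mid V=0]\ge\frac{\Pr[\rho=s]}{2\lambda}\qquad(s\ge1).\tag{1}$$
For $y\ne0$ this follows from $\Pr[\rho=s]\le2\Pr[u^+=s]=2\Pr[u^-=-s]$. For $y=0$, the offset of highest priority attains the radius with probability at least $1/\lambda$. The same bound holds for columns given $U=0$.

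**Lemma 5.4.** *For each $\gamma\in(\theta,2)$, we have $J^t(z,z')=O((1+t)^{-2/\gamma})$ uniformly in $z,z'$.*

PROOF. For $f\in\ell^1(\mathbb Z^2)$ put $f_\omega=f\circ\Psi_\omega$. Injectivity gives $\|f_\omega\|_2\le\|f\|_2$. Let $\omega'$ be an independent copy of $\omega$. With probability at least $c_0^2$ we have $f_{\omega'}=f$, so
$$\|f\|_2^2-\|Jf\|_2^2\ \ge\ \tfrac12\mathrm E\|f_\omega-f_{\omega'}\|_2^2\ \ge\ \tfrac12c_0^2\,\mathrm E\|f_\omega-f\|_2^2.$$
Keep only the events $V=0$ and $U=0$, and apply (1) to each row and column. The right-hand side is at least
$$c\sum_{s\ge1}\Pr[\rho=s]\sum_{i=1,2}\|f(\cdot+se_i)-f\|_2^2
=c'\int_{[-\pi,\pi]^2}\big(\psi(\zeta_1)+\psi(\zeta_2)\big)|\hat f(\zeta)|^2\,d\zeta,$$
where $\psi(w)=\mathrm E[1-\cos(w\rho)]$.

For large $s$ we have $\Pr[\rho=s]\ge s^{-1-\gamma}$. Summing over $1/|w|\le s\le2/|w|$ gives $\psi(w)\ge c|w|^\gamma$ for small $w$. This bound extends to $[-\pi,\pi]$ with a smaller constant. Indeed, $\psi$ is continuous, and it is positive there for $w\ne0$ because $\rho$ takes two consecutive values with positive probability.

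Split Parseval's integral at $[-\delta,\delta]^2$ and use $|\hat f|\le\|f\|_1$ inside. This gives
$$\|f\|_2^2\le\delta^2\|f\|_1^2+C\delta^{-\gamma}\big(\|f\|_2^2-\|Jf\|_2^2\big).$$
Take $f=J^t\mathbf 1_{z'}$, so that $\|f\|_1\le1$. Put $a_t=\|f\|_2^2$ and $\delta^2=a_t/2$. We obtain $a_t-a_{t+1}\ge ca_t^{1+\gamma/2}$. Hence $a_t^{-\gamma/2}$ increases by at least a positive constant in each step, and $a_t=O((1+t)^{-2/\gamma})$.

The same proof applies to $J^*$. Cauchy–Schwarz applied to
$$J^t(z,z')=\big\langle (J^*)^{\lfloor t/2\rfloor}\mathbf 1_z,\ J^{\lceil t/2\rceil}\mathbf 1_{z'}\big\rangle$$
finishes the proof. □

Next we bound the piling up of mass. Let $\Lambda=[-L,L]^2\cap\mathbb Z^2$ and
$$k(x,y)=p(|x|/2)\,p(|y|/2),\qquad k_L=k\cdot\mathbf 1_{\mathbb Z^2\setminus\Lambda}.$$
If $z\in B_\omega$, then its image $(x',y')$ satisfies $|x'|\le2\rho_U$ and $|y'|\le2\rho_V$. Every point has at most $\lambda^2$ preimages. By independence of $U$ and $V$,
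$$\mathrm E\,\big|\{z\in B^*_\omega\mid\Phi_\omega z=z'\}\big|\le\lambda^2k(z').\tag{2}$$

**Lemma 5.5.** *As $L\to\infty$, we have $\big\|\sum_{t\ge0}J^tk_L\big\|_\infty\to0$.*

PROOF. *Case $\theta>0$.* Choose $\gamma'\in(\theta,\min\{2,2\theta\})$ and $r$ with $\max\{1,1/\theta\}<r<2/\gamma'$. Then $k\in\ell^r$. Jensen's inequality and Lemma 5.4 give
$$J^tk_L(z)\le\Big(\sum_{z'}J^t(z,z')k_L(z')^r\Big)^{1/r}\le C(1+t)^{-2/(\gamma'r)}\|k_L\|_r.$$
This is summable in $t$, and $\|k_L\|_r\to0$.

*Case $\theta=0$.* We use a potential function. For a large constant $n_0$ put
$$q(x)=p(\max\{|x|,n_0\}),\qquad F(x,y)=\sqrt{q(x)q(y)}.$$
A backward step changes $x$ to $x-U(i)$ for some $i$. It therefore multiplies $\sqrt{q(x)}$ by at most $1+G$, where
$$G=\max_i\Big(\sqrt{q(x-U(i))/q(x)}-1\Big)_+.$$
If $|x|\le n_0$, then $G=0$. Otherwise let $n=|x|$. An offset of absolute value $s$ contributes at most $\big(\sqrt{p(|n-s|)/p(n)}-1\big)_+$. There are three ranges of $s$.

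- For $s\ge2n$ the contribution is zero.
- For $s\le n/2$ it is at most $(p(n-s)-p(n))/p(n)=O\big(sh(n)/(np(n))\big)$. Since $\mathrm E\min\{\rho,n\}=O(np(n))$, the expected contribution is $O(h(n))$.
- Each $s\in(n/2,2n)$ occurs with probability $O(h(n)/n)$. Since $\sum_{j=0}^n\sqrt{p(j)/p(n)}=O(n)$, the expected contribution is again $O(h(n))$.

The implied constants do not depend on $n_0$, and $h(n)=o(p(n))$. Put $\kappa=c_0/(16\lambda)$. For large $n_0$ we get $\mathrm EG\le\kappa q(x)/8$ for every $x$. The corresponding variable $G'$ for $y$ depends only on $V$ and satisfies $\mathrm EG'\le\kappa q(y)/8$.

Now let $R$ be the least positive integer with $p(R)\le q(x)/4$. Then $R>\max\{|x|,n_0\}$. For large $n_0$, slow variation gives $p(2R)\ge p(R-1)/2\ge q(x)/8$.

If $V=0$ and the row shift has absolute value at least $2R$, then $F$ is at least halved. By (1), this event has probability at least $\kappa q(x)$. A disjoint event with $U=0$ at least halves $F$ and has probability at least $\kappa q(y)$. Hence
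$$\frac{JF}{F}\le\Big(1+\frac{\kappa q(x)}8\Big)\Big(1+\frac{\kappa q(y)}8\Big)-\frac\kappa2\big(q(x)+q(y)\big)\le1-\frac\kappa4\big(q(x)+q(y)\big)\le1-\frac\kappa2F.$$
Telescoping gives $\sum_tJ^t(F^2)\le2F/\kappa$. Slow variation gives $k=O(F^2)$, so $\sum_tJ^tk=O(F)$.

The backward chain collects nothing from $k_L$ until it first leaves $\Lambda$. By the strong Markov property,
$$\sum_tJ^tk_L=O\Big(\sup_{z\notin\Lambda}F(z)\Big)=O\big(\sqrt{p(L)}\big),$$
which tends to zero. □

PROOF OF THEOREM 5.3. By Lemma 5.5, fix $L$ with $\sum_tJ^tk_L\le1/(2\lambda^2)$ everywhere. Let $\tau=\min\{s\mid z_s\in\Lambda\}$, and put
$$\pi_s(z)=\sum_{z_1\in D}\Pr\nolimits_{z_1}[z_s=z,\ \tau>s],\qquad\nu_t=\sum_{s=1}^t\pi_s.$$
Then $\pi_1\le\mathbf 1_D$ and $\|\nu_t\|_\infty<\infty$. Separating steps from outside and inside $B_\omega^*$ gives $\pi_{s+1}\le J\pi_s+w_s$, where
$$w_s(z')=\mathbf 1_{z'\notin\Lambda}\ \mathrm E\sum_{z\in B^*_\omega,\ \Phi_\omega z=z'}\pi_s(z).$$
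By (2), $\sum_{s\le t}w_s\le\lambda^2\|\nu_t\|_\infty k_L$. Iterating the recursion and summing over $s$ yields
$$\nu_t\le\sum_{s=0}^{t-1}J^s\mathbf 1_D+\sum_{i\ge0}J^i\sum_{s\le t}w_s\le\sum_{s=0}^{t-1}J^s\mathbf 1_D+\tfrac12\|\nu_t\|_\infty.$$
By Lemma 5.4, $J^s\mathbf 1_D\le\min\{1,C|D|(1+s)^{-2/\gamma}\}$. Since $2/\gamma>1$,
$$\|\nu_t\|_\infty=O\big(\min\{t,|D|^{\gamma/2}\}\big).$$

Suppose $T\le t$ and $z_1\notin\Lambda$. Take $s=\min\{T,\tau-1\}$. Then $s\le t$, $\tau>s$, and $P_s\times Q_s$ meets $\Lambda$. For fixed $\omega_s$, at most $\lambda^2|\Lambda|$ values of $z_s$ have the last property. Also, $\omega_s$ is independent of $z_1,\dots,z_s$. Therefore
$$N_D(t)\le|\Lambda|+\lambda^2|\Lambda|\,\|\nu_t\|_\infty,$$
which is the stated bound. Letting $t\to\infty$ with $D=D_d$ gives the claim for a random start.

Finally, suppose every $z\in D$ has $\Pr_z[T<\infty]\ge\delta$. Then $\delta|D|\le C|D|^{\gamma/2}$, which bounds $|D|$. Hence only finitely many such starts exist for each $\delta>0$. □

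## 6 A SHARED STEP SIZE IS EFFICIENT

We now change only the joint distribution of the two mutations.

**Algorithm 2: $(1,3)$ CoEA with a shared step size.** Run Algorithm 1 with $f^{\rm wrs}$ and $U=V=(-S,0,S)$, where one $S\sim\mu$ is drawn in each generation.

The populations need only a common random seed. Each has the same offspring distribution as in the second example after Definition 5.2.

**THEOREM 6.1.** *Let $\mu$ be positive and nonincreasing, and let $d\ge2$. From every start in $D_d$, Algorithm 2 satisfies*
$$\mathrm E[T]\le C\sum_{R=1,2,4,\dots}\frac{\min\{1,d/R\}}{R\,\mu(4R)}$$
*with an absolute constant $C$. Furthermore:*

1. *For $\mu=\mu^{\log}_\varepsilon$, we have $\mathrm E[T]=O(\log^{2+\varepsilon}d)$.*
2. *For $\mu=\mu_\theta$ with $0<\theta<1$, we have $\mathrm E[T]=O(d^\theta)$.*
3. *For $\mu=\mu_\theta$ with $0<\theta<2$ and any $\delta>0$, there are $c_\delta,C_\delta>0$ such that a random start satisfies $c_\delta d^\theta\le T\le C_\delta d^\theta$ with probability at least $1-\delta$.*

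Let $M_t=|x_t|+|y_t|$. Small steps usually preserve $M_t$. Very large steps are rejected, because each population then faces opponents of both signs. Steps comparable to $M_t$ make progress.

Some intermediate steps increase $M_t$. We match each such increase with an equal decrease at a smaller, and hence at least as likely, step size.

**Lemma 6.2.** *Let $\mu$ be nonincreasing. Then $(M_t)$ is a supermartingale. Moreover, if $M_t=M\ge1$, then $M_{t+1}\le17M/18$ with probability at least $M\mu(2M)/36$.*

PROOF. Given $S=s$, an offspring $\xi$ of $x$ has fitness $\xi y-s|\xi|$. An offspring $\eta$ of $y$ has fitness $-x\eta-s|\eta|$. Thus the origin is absorbing. For other states, rotation lets us assume $x\ge0$ and $y>0$.

Nothing changes if $s=0$, so let $s\ge1$. Write $\Delta_x$ and $\Delta_y$ for the changes of $|x|$ and $|y|$.

The offspring $y+s$ is always worse than $y$. Comparing $y-s$ with $y$ shows that $y-s$ is selected if $s<x+2y$, and $y$ is selected if $s>x+2y$. There is a tie at equality. For $x$ there are three cases.

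- If $s<y$, then $x+s$ is selected, so $\Delta_x+\Delta_y=0$.
- If $s=y$, all nonnegative offspring are tied and $\Delta_y=-y$. The mean of $\Delta_x$ is $0$ if $x\ge y$ and $y/2$ otherwise. In both cases $\Delta_x\le0$ with probability at least $1/2$.
- If $s>y$, then $x+s$ is worse than $x$. The offspring $x-s$ is selected if $s<2x-y$, and $x$ is selected if $s>2x-y$, with a tie at equality. Hence $\Delta_x\le0$, and $\Delta_x=-s$ for $y<s\le x$.

The steps $s\le y$ have nonpositive expected total change. Among the steps $s>y$, the only positive terms are the values of $\Delta_y$ at $s=2y+j$ for $1\le j\le x$. Each is at most $j$. We match it with a term equal to $-j$:

- for $j<y$, with $\Delta_y$ at $s=2y-j$;
- for $j=y$, with the expected total change at $s=y$, noting that $x\ge y$ here;
- for $j>y$, with $\Delta_x$ at $s=j$.

These terms are distinct, and each belongs to a step smaller than $2y+j$. Since $\mu$ is nonincreasing, $\mathrm E[\Delta_x+\Delta_y]\le0$.

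For the second claim, suppose first that $y\ge x/8$. There are at least $y/2\ge M/18$ integers $s\in[y,3y/2]$. Each gives $\Delta_y\le-y/2\le-M/18$, and gives $\Delta_x\le0$ with probability at least $1/2$.

If $y<x/8$, then $x\ge9$, and there are at least $\lfloor x/4\rfloor\ge M/18$ integers $s\in[5x/4,3x/2]$. Each satisfies $x+2y<s<2x-y$. Hence $\Delta_y=0$ and $\Delta_x=s-2x\le-x/2\le-M/18$.

All these step sizes are at most $2M$, so each has probability at least $\mu(2M)$. □

PROOF OF THEOREM 6.1. Fix $R\ge1$ and consider the increasing concave function $H(m)=m/(m+R)$. It satisfies
$$H(M)-H(m)=H'(M)(M-m)+\frac{R(M-m)^2}{(m+R)(M+R)^2}.$$
Put $M=M_t$ and $m=M_{t+1}$. By Lemma 6.2, the first term on the right has nonnegative conditional expectation. The second term is always nonnegative. It is at least an absolute constant when $R\le M<2R$ and $m\le17M/18$. Applying Lemma 6.2 again,
$$\mathrm E[H(M_t)-H(M_{t+1})\mid z_t]\ge c\,R\mu(4R)\cdot\mathbf 1_{R\le M_t<2R}.$$
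Sum over $t$ and use $H(M_1)\le\min\{1,d/R\}$ to get
$$\mathrm E\,\big|\{t\mid R\le M_t<2R\}\big|\le\frac{\min\{1,d/R\}}{c\,R\mu(4R)}.\tag{3}$$
If $M_{t+1}=0$, the optimum was evaluated in generation $t$. Hence $T\le\max\{1,|\{t\mid M_t\ge1\}|\}$. Summing (3) over the powers of two gives the general bound.

For $\mu_\varepsilon^{\log}$ and $R=2^j$, we have $1/(R\mu(4R))=O((j+1)^{1+\varepsilon})$. This gives part (1). For $\mu_\theta$ we have $1/(R\mu(4R))=O(R^\theta)$, which gives part (2).

For part (3), the maximal inequality for nonnegative supermartingales gives $\Pr[\sup_tM_t\ge Kd]\le1/K$. By (3), the expected number of generations with $1\le M_t<Kd$ is $O((Kd)^\theta)$. Taking $K=4/\delta$ and applying Markov's inequality proves the upper bound with failure probability at most $\delta/2$.

For the lower bound, apply Lemma 3.3 on the event that the first $t$ step sizes are all less than $d$. For a random start this gives
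$$\Pr[T\le t]\le t\Pr[S\ge d]+\frac{t\,\mathrm E[(2S+1)^2;\,S<d]}{|D_d|}=O(td^{-\theta}).$$
This is at most $\delta/2$ for $t\le c_\delta d^\theta$ when $c_\delta$ is small. □

## 7 CONCLUSIONS

On BILINEAR over the integers, the $(1,\lambda)$ CoEA with a fixed mutation scheme can beat quadratic expected time only if two things hold. Its fitness measure must differ from the average, and its populations must not mutate independently. The worst interaction together with one shared step size is enough for polylogarithmic time. With $\mu^{\log}_\varepsilon$, drawing that step size once per generation solves the problem almost surely, while drawing it once per population solves it with vanishing probability.

The reason is that distinct starts can merge only when both populations surround their optimal values in the same generation. Independent large mutations rarely coincide. A large mutation on one side alone is tested against opponents that agree on a direction, so the jump is selected even when it overshoots.

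Some questions remain open. For infinite-mean operators outside Definition 5.2, our quadratic bound concerns only the expected runtime. We have not shown that the exponents in Theorem 5.3 and Theorem 6.1(1) are optimal. It would also be interesting to know whether step size adaptation can replace the shared seed, and what must be shared in higher-dimensional games.
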